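# A Short Proof of the Simulation-free Clearing Time Certificate, with Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening contingencies by time-domain simulation is expensive. Vu, Al Araifi, El Moursi and Turitsyn proposed instead a lower bound on the critical clearing time that is computed from a matrix inequality. In this paper we give a short, self-contained proof of their certificate for lossless grids with positive damping. One inequality controls the trajectory both during and after the fault, and neither matrix factorizations nor LaSalle's principle are needed. The certificate is obtained unchanged under the two conditions on which its original proof relies: a matrix product that vanishes in the absence of load buses is zero, and the power injections do not change at the clearing instant. Two counterexamples show that the printed statement is false if either condition is dropped. With a corrected matrix inequality, the same proof covers both of these cases.

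## I. Introduction

Transient stability assessment asks whether a power grid returns to its operating condition after a fault. The answer depends on how long the fault lasts, and the largest safe duration is called the critical clearing time (CCT). Direct energy methods [1] avoid integrating the post-fault dynamics, but they still need the fault-on trajectory or an approximation of it [2].

Vu, Al Araifi, El Moursi and Turitsyn [3] removed this need. Working in the Lyapunov function family of [4], they bounded the growth rate of a Lyapunov function $V$ during the fault by $1/(2\gamma)$. Their main result is that every clearing time below $2\gamma(V_{\min}-V(x_{pre}))$ is safe. A version for quadratic Lyapunov functions appears in [5].

The proof in [3] treats the two stages of the contingency separately. For each stage it factors a matrix inequality and completes a square. It then splits the boundary of a stability region estimate into pieces, to show that the fault-on trajectory stays inside. Post-fault invariance and convergence are taken from [4], where convergence rests on LaSalle's principle. The closest simplification we know is that of Aolaritei, Lee, Vu and Turitsyn [6]. They obtain post-fault decay without factorization, for generator networks and positive definite matrices, but do not treat the clearing time.

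The objective of this paper is to prove the whole certificate from three elementary facts.

1. A post-fault trajectory whose line angles stay within $\pm\pi/2$ converges. This is a property of the grid and does not involve $V$.
2. Evaluating the matrix inequality at a single vector bounds $\dot V$ in both stages.
3. The first contact of a trajectory with the angle limits is always a flow-out point.

No invariant region has to be constructed, and the set $\{\dot V=0\}$ is never examined. The function $V$ need not be convex or positive definite. The tools themselves are classical. The second fact is a dissipation inequality [7], obtained by the S-procedure as in [8] and [6]. The first uses the familiar device of adding a small angle-velocity cross term to the energy; see [9], [10] for modified energies of this kind in power systems.

The statement printed in [3] is wider than its proof. That proof uses $CB=0$, which fails when there are load buses. It also identifies the Lyapunov functions centered at the pre-fault and post-fault equilibria. We show that the printed statement is false in each of these two situations. We prove it unchanged wherever these two steps are valid, and with a corrected matrix inequality elsewhere.

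Section II presents the model and the convergence result. Section III states the certificate, and Section IV gives the counterexamples. Section V concludes. The complete proof of the certificate is in the Appendix.

## II. Lyapunov Function Family and Post-fault Convergence

We use the lossless structure-preserving model [11] on a connected graph with line set $\mathcal E$:

$$M\ddot\delta+D\dot\delta+E^TS\sin(E\delta)=P. \tag{1}$$

Here $E$ is the incidence matrix, so that $\delta_\ell=(E\delta)_\ell$ is the angle across line $\ell$. The matrices $S=\operatorname{diag}(a_\ell)$ and $D=\operatorname{diag}(d_k)$ have positive diagonals. In $M=\operatorname{diag}(m_k)$, we have $m_k>0$ at generator buses and $m_k=0$ at load buses. Subscripts $G$ and $L$ denote the corresponding blocks.

As in [3], the pre-fault equilibrium $\delta^*_{pre}$ and the post-fault equilibrium $\delta^*$ have all their line angles in $[-\lambda,\lambda]$, where $\lambda<\pi/2$. Put

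$$\theta=\delta-\delta^*,\qquad y=E\theta,\qquad F=\sin(E\delta)-\sin(E\delta^*).$$

The post-fault dynamics is then

$$M\ddot\theta+D\dot\theta+E^TSF=0. \tag{2}$$

With $\omega=\dot\theta_G$ and the state $x=(\theta_G,\omega,\theta_L)$, this reads

$$\dot x=Ax-BF,\qquad y=Cx, \tag{3}$$

where

$$A=\begin{bmatrix}0&I&0\\0&-M_G^{-1}D_G&0\\0&0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\M_G^{-1}E_G^TS\\D_L^{-1}E_L^TS\end{bmatrix},\quad
C=\begin{bmatrix}E_G&0&E_L\end{bmatrix}.$$

Note that $CB=E_LD_L^{-1}E_L^TS$ vanishes exactly when there are no load buses.

Let $\mathcal Q$ be the polytope of states with $|\delta_\ell|\le\pi/2$ for all $\ell\in\mathcal E$. In $\mathcal Q$ we have the sector bound

$$F_\ell=\sigma_\ell\,y_\ell\quad\text{with}\quad\beta\le\sigma_\ell\le1,\qquad\beta=\frac{1-\sin\lambda}{\pi/2-\lambda}>0. \tag{4}$$

Appendix A proves this bound and the following result.

**Lemma 1.** *A solution of (2) that remains in $\mathcal Q$ converges to the operating condition $\delta^*$, that is, $E\delta(t)\to E\delta^*$ and $\dot\delta(t)\to0$.*

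The only task left for a Lyapunov function is therefore to keep the state in $\mathcal Q$. For a symmetric matrix $Q$ and a diagonal matrix $K$, the family of [4] consists of the functions

$$V(x)=\tfrac12x^TQx-\sum_{\ell\in\mathcal E}K_\ell(\cos\delta_\ell+\delta_\ell\sin\delta^*_\ell),\qquad\nabla V=Qx+C^TKF. \tag{5}$$

**Remark 1.** An operating condition is defined only up to a uniform shift of the angles, which is why Lemma 1 is stated for $E\delta$. Since $\mathbf 1^T(M\dot\theta+D\theta)$ is conserved and the graph is connected, $\delta(t)$ itself converges to one such shift of $\delta^*$.

## III. Contingency Screening by a Single Inequality

### A. Bounding the Fault-on and Post-fault Dynamics

At time $0$ the grid is at rest at $\delta^*_{pre}$, and we call this state $x_{pre}$. A line $f$ is then tripped, and it is reclosed at the clearing time $\tau$. The whole trajectory obeys

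$$\dot x=Ax-BF+Bu,\qquad u=\begin{cases}c+e_f\sin\delta_f,&0\le t\le\tau,\\0,&t>\tau,\end{cases} \tag{6}$$

where $e_f$ is the unit vector of line $f$ and $c$ is a constant vector. Both vector fields are globally Lipschitz, so the trajectory exists for all $t\ge0$.

The fault-on model of [3, Eq. (18)] keeps the pre-fault injections until time $\tau$. It is (6) with $c=\sin(E\delta^*_{pre})-\sin(E\delta^*)$. We have $c=0$ if the injections never change, and also if they take their post-fault values at time $0$.

Let $\Pi$ be a symmetric matrix such that

$$(c+se_f)(c+se_f)^T\preceq\Pi\quad\text{for all }|s|\le1. \tag{7}$$

One can take $\Pi=e_fe_f^T$ when $c=0$, and $\Pi=2cc^T+2e_fe_f^T$ in general. For a diagonal matrix $H\succeq0$, write

$$\tilde A=A^TQ+QA-2\beta C^THC,\quad\tilde R=QB-(1+\beta)C^TH-(KCA)^T,\quad J=KCB.$$

Our condition is that, for some $\gamma>0$,

$$\begin{bmatrix}\tilde A&\tilde R\\\tilde R^T&-2H-J-J^T\end{bmatrix}
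+\gamma\begin{bmatrix}QB\\-J\end{bmatrix}\Pi\begin{bmatrix}QB\\-J\end{bmatrix}^T\preceq0. \tag{8}$$

When $J=0$ and $\Pi=e_fe_f^T$, this is exactly the inequality of [3, Eq. (19)]:

$$\begin{bmatrix}\tilde A+\gamma(QBe_f)(QBe_f)^T&\tilde R\\\tilde R^T&-2H\end{bmatrix}\preceq0. \tag{9}$$

The term $J+J^T$ is standard in the Popov criterion [8], which Hill and Bergen [12] applied to this model. The following bound is proved in Appendix B.

**Lemma 2.** *Assume (7) and (8). Along (6), whenever $x(t)\in\mathcal Q$,*

$$\dot V\le\frac1{2\gamma}\ \text{ if }t<\tau,\qquad\dot V\le0\ \text{ if }t>\tau. \tag{10}$$

### B. Lower Bound on the Critical Clearing Time

The flow-out boundary $\partial\mathcal Q^{out}$ consists of the states in $\mathcal Q$ at which some line has $|\delta_\ell|=\pi/2$ and $\delta_\ell\dot\delta_\ell\ge0$, under either vector field in (6). Set

$$V_{\min}=\inf_{x\in\partial\mathcal Q^{out}}V(x). \tag{11}$$

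For a line between two generators, $\dot\delta_\ell$ is a difference of state coordinates and is the same under both fields. This is the case for which [3] defines the flow-out boundary, and there the two definitions agree. The main result is proved in Appendix C.

**Theorem 1.** *Consider the model of Section II. Let $Q$ be symmetric, $K$ diagonal, $H\succeq0$ diagonal and $\gamma>0$, and assume (7) and (8). If*

$$0\le\tau<2\gamma\big(V_{\min}-V(x_{pre})\big), \tag{12}$$

*then the trajectory of (6) remains in $\{x\in\mathcal Q:V(x)<V_{\min}\}$ for all $t\ge0$ and converges to the operating condition $\delta^*$. In particular, the fault-cleared state $x(\tau)$ lies in the region of attraction of $\delta^*$.*

Taking $\Pi=e_fe_f^T$ gives the certificate of [3, Sec. III-B], with the same inequality and the same bound.

**Corollary 1.** *If $KCB=0$ and $c=0$, then (9) and (12) imply the conclusions of Theorem 1.*

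The condition $KCB=0$ holds for every $K$ when there are no load buses. With load buses it holds whenever $K$ vanishes on the lines incident to them, for instance when $V$ is quadratic.

**Remark 2.** If one matrix $\Pi$ satisfies (7) for every line $f$ in a set $\mathcal F$, then one solution of (8) certifies all these faults, using the smallest of their values of $V_{\min}$. For $KCB=0$ and $c=0$, this is the robust certificate of [3, Sec. III-D].

### C. Choosing the Lyapunov Function and the Parameter $\gamma$

Inequality (8) always has a nontrivial solution. Take $Q=\operatorname{diag}(0,M_G,0)$, $K=S$ and $H=0$. Then $\tilde R=0$, and $V-V(0)$ is the energy

$$W=\tfrac12\dot\theta^TM\dot\theta+U,\qquad U=\sum_{\ell\in\mathcal E}a_\ell\int_{\delta_\ell^*}^{\delta_\ell}(\sin s-\sin\delta^*_\ell)\,ds. \tag{13}$$

Along (2), $\dot W=-\dot\theta^TD\dot\theta\le0$ in the whole state space.

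At an arbitrary vector $(x,-p)$, the quadratic form of (8) equals $v^T(\gamma E^TS\Pi SE-2D)v$, where $v=(\omega,\,D_L^{-1}E_L^TSp)$. Hence (8) holds whenever $\gamma E^TS\Pi SE\preceq2D$. For the same matrices, the uncorrected inequality (9) says only that

$$\gamma a_f^2(E_G\omega)_f^2\le2\,\omega^TD_G\omega\quad\text{for all }\omega. \tag{14}$$

This involves neither the load damping nor $c$, which leads to the examples below.

## IV. Numerical Counterexamples

We show that neither hypothesis of Corollary 1 can be removed. Both examples use the energy matrices above, which are nonnegative as [3] requires. We bound $V_{\min}$ from below by minimizing over the entire boundary of $\mathcal Q$, so the examples do not depend on how the flow-out part is defined.

### A. Two-Bus System with a Load Bus

Let bus 1 be a generator with $m_1=d_1=1$, and let bus 2 be a load with $d_2=1/20$. Take $a_{12}=1$ and constant injections $P_1=-P_2=1/2$. Then $\delta^*_{12}=\pi/6$, $x_{pre}=0$ and $c=0$.

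Inequality (14) holds with $\gamma=2$. On the boundary of $\mathcal Q$ we have $U\ge\sqrt3/2-\pi/6>0.34$. Thus (9) and (12) certify every $\tau\le1.36$.

During the fault, $0\le\omega_1<1/2$ and $\dot\delta_2=-10$. Hence $\delta_{12}=\pi/6+2\pi$ at some time $\tau\le\pi/5<0.63$. Clear the fault at this time. The angle is then at the bottom of the next well of $U$, which has the same shape as the original well. The kinetic energy is below $1/8<0.34$. Since $W$ does not increase, $|\delta_{12}-2\pi|<\pi/2$ from then on, and the grid never returns to $\delta^*$.

### B. Three-Generator System with Different Pre-fault and Post-fault Equilibria

Take three generators, so that $CB=0$, with

$$m_1=\tfrac12,\quad d_1=1,\quad m_2=m_3=d_2=d_3=N,$$
$$a_{12}=1,\quad a_{13}=0.1,\quad a_{23}=b=3\cdot10^4.$$

Here $N\ge19$ will be chosen large. Let $\delta^*=0$ and $\delta^*_{pre}=(\phi,0,0)$, where $\phi=\arcsin0.96>1.28$ and $\cos\phi=0.28$. The faulted line is $\{1,3\}$.

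By the Cauchy–Schwarz inequality, $(\omega_1-\omega_3)^2\le(1+1/N)(\omega_1^2+N\omega_3^2)$. So (14) holds with $\gamma=190$. In this example $U=\sum a_\ell(1-\cos\delta_\ell)$, which equals $0.792$ at $x_{pre}$.

On the boundary of $\mathcal Q$ we have $U\ge1.09$. Indeed, if $|\delta_{23}|\ge0.01$, then line $\{2,3\}$ alone contributes more than $1.4$. Otherwise one of $|\delta_{12}|,|\delta_{13}|$ equals $\pi/2$ and the other exceeds $\pi/2-0.01$, so $U\ge1.1-0.01$. Since $380(1.09-0.792)>113$, conditions (9) and (12) certify every $\tau\le113$.

During the fault, the first generator obeys

$$\tfrac12\dot\omega_1+\omega_1=1.056-\sin\delta_{12}\in[0.056,\,2.056].$$

Hence $0.056(1-e^{-2t})\le\omega_1\le2.056$ and $\delta_1\ge\phi+0.056(t-\tfrac12)$. It follows that $\delta_1=2\pi$ at some time $\tau\le90$. Clear the fault at this time.

Up to time $\tau$, the other generators satisfy $|\omega_k|\le(b+2)/N$ and $|\delta_k|\le90(b+2)/N$. At time $\tau$ we therefore have

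$$\delta_{12}=2\pi+O(1/N),\qquad W\le\tfrac14(2.056)^2+O(1/N).$$

For large $N$ this gives $\delta_{12}>\pi$ and $W<2$. Every state with $\delta_{12}=\pi$ has $W\ge2$. So $\delta_{12}$ stays above $\pi$, and the grid never returns to $\delta^*$.

**Remark 3.** Reading angles modulo $2\pi$ does not rescue the printed statement. By the decay of $W$ and Lemma 1, each $2\pi$-translate of the operating condition attracts a neighborhood of itself. The regions of attraction of these translates are therefore open and disjoint. In both examples the fault-on arc starts in the region of $\delta^*$ and ends outside it. Being connected, the arc contains a state in none of the regions, and that state is reached at a certified clearing time.

## V. Conclusions and Path Forward

The clearing time certificate follows from one evaluation of a quadratic form, a first-contact argument, and a convergence property of the grid that does not depend on the chosen Lyapunov function. The inequality of [3] is valid when $KCB=0$ and $c=0$. Outside this case it can certify unsafe clearing times, and (8) can be used in its place.

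We have not treated the extensions to lossy lines and fluctuating voltages sketched in the remarks of [3]. It would also be useful to recompute its 9-bus example, which has load buses, with (8). Our counterexamples do not imply that the number reported there is unsafe.

## VI. Appendix

### A. Proof of the Sector Bound and of Lemma 1

We have $F_\ell=\sigma_\ell y_\ell$ with $\sigma_\ell=\int_0^1\cos\big((1-s)\delta_\ell^*+s\delta_\ell\big)\,ds\le1$. This integral is concave on the rectangle $|\delta_\ell|\le\pi/2$, $|\delta^*_\ell|\le\lambda$, so it is smallest at a corner. The corner values are $\beta$ and $(1+\sin\lambda)/(\pi/2+\lambda)$. The second is at least $\beta$ because $\sin\lambda\ge2\lambda/\pi$. This proves (4).

Choose $\epsilon>0$ with $D_\epsilon=D-\epsilon M\succ0$, and put $w=\dot\theta+\epsilon\theta$. Equation (2) becomes $M\dot w=-D_\epsilon\dot\theta-E^TSF$. The potential $U$ in (13) satisfies $\dot U=\dot\theta^TE^TSF$. Therefore

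$$\frac{d}{dt}\Big(\tfrac12w^TMw+\tfrac\epsilon2\theta^TD_\epsilon\theta+U\Big)=-\dot\theta^TD_\epsilon\dot\theta-\epsilon\,y^TSF.$$

In $\mathcal Q$, (4) gives $U\ge0$ and $y^TSF\ge\beta\,y^TSy$. The expression in parentheses is thus nonnegative, and integration shows that $\dot\theta$ and $y$ are square integrable in time. So is $F$, since $|F|\le|y|$.

Both $g=(y,\,M\dot\theta)$ and $\dot g=(E\dot\theta,\,-D\dot\theta-E^TSF)$ are then square integrable. Hence $|g|^2$ is integrable and has an integrable derivative, so $g\to0$. The load rows of (2) now give $\dot\theta_L\to0$ as well. ∎

### B. Proof of Lemma 2

Put $z=B^T\nabla V=B^TQx+J^TF$. Half the quadratic form of (8) at the vector $(x,-F)$ is

$$(Qx+C^TKF)^T(Ax-BF)+(y-F)^TH(F-\beta y)+\tfrac\gamma2z^T\Pi z\le0.$$

The first term is $\nabla V^T(Ax-BF)$, and the second is nonnegative in $\mathcal Q$ by (4). Also $uu^T\preceq\Pi$ in both stages, by (7). Along (6), therefore,

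$$\dot V\le z^Tu-\tfrac\gamma2(z^Tu)^2.$$

The right side never exceeds $1/(2\gamma)$, and it vanishes when $u=0$. ∎

### C. Proof of Theorem 1

If the trajectory lies in $\mathcal Q$ throughout $[0,t]$, then (10) and (12) give

$$V(x(t))\le V(x_{pre})+\frac{\tau}{2\gamma}<V_{\min}. \tag{15}$$

The trajectory starts in the interior of $\mathcal Q$. Suppose that $t>0$ is the first time at which some $|\delta_\ell|$ equals $\pi/2$. Then the left derivative of $\delta_\ell^2$ at $t$ is nonnegative. Hence $x(t)\in\partial\mathcal Q^{out}$ and $V(x(t))\ge V_{\min}$, contradicting (15).

So the trajectory stays in $\mathcal Q$, and (15) holds for all $t\ge0$. Lemma 1, applied from time $\tau$, gives convergence. ∎
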